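# THE COST OF EQUIVARIANCE FROM THE CAUCHY–SCHWARZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetric task can have only asymmetric optimal representations. Anonymous (2026) proves this for a Gaussian model in which each receiver estimates its partner's coordinate from a local observation and a shared noisy linear broadcast. That paper determines the minimum risk and all optimal encoder Grams, with and without translation symmetry. Its unrestricted converse rests on a sharp rational matrix inequality. We prove the same results, including every equality case, from the Cauchy–Schwarz inequality. The main step is to split the vertices into two halves that separate all partners. Restricting the decoder–encoder product to these halves preserves its trace, at most doubles its rank, and removes every entry on which local information acts. The argument needs no matrix inverse, Schur complement, or eigenvalue optimization. It also classifies the optimizers under nonorthogonal latent actions and extends from pairs to larger groups.

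## 1 INTRODUCTION

Imposing symmetry on a narrow representation can discard useful information. Anonymous (2026), henceforth *the source paper*, computes this loss in a model with $n$ Gaussian inputs arranged in pairs, $r\le n/2$ noisy channels, and total energy $P$. Its Theorem 2 shows that the optimal encoders are exactly the equal-energy codes on $r$ selected pairs. Its Theorem 3 gives the optimum among translation-equivariant encoders, which is strictly worse when $r<n/2$. We give a shorter and more elementary proof of both.

The difficulty is to exclude encoders that mix different pairs. The source paper first solves for the decoders. This leaves a rational function of the entries of a posterior covariance, which it then compares with a spectral function. We keep the decoders as variables. The risk is then quadratic in their coefficients and in one matrix of rank at most $r$, the product of decoder and encoder.

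**The unrestricted optimum.** The explained variance is a weighted sum of three squared norms. One application of Cauchy–Schwarz to each gives the exact value. The equality conditions and a count of nonzero diagonal entries give every optimal Gram.

**The role of symmetry.** For an equivariant encoder, the projector onto the row space has constant diagonal. This limits the share of the decoded signal that a receiver can cancel locally. The invariant optimum and the source paper's positive-depth separation both follow.

**Two further conclusions.** The source paper extends its invariant value to nonorthogonal latent actions but leaves those optimizers unclassified. We show that no new optimizers appear. We also solve the unrestricted problem when pairs are replaced by groups of any fixed size.

## 2 RELATED WORK

**The paired model and its first proof.** The model, both optimal values, their optimal Grams, the attaining codes, and the positive-depth bound are due to Anonymous (2026). Its proof is the only earlier one we know of, and Appendix B compares the two. Our contribution is the new argument and the two further conclusions above.

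**Linear coding with side information.** The model is a case of wireless linear computation broadcast (Tan & Jafar, 2026). Their equation (13) writes the risk with explicit decoders, and their Proposition 2 conditions on side information before using the channel. Our risk identity is an instance of this standard calculation. Sending a sum and cancelling a known summand is analog network coding (Katti et al., 2007). The value without local observations is classical (Schizas et al., 2007).

**Rank bounds and masked matrices.** Lemma 1 is the classical trace–rank inequality; see Alon (2009) for applications of its symmetric form. Splitting the vertices also has precedents. In index coding, restriction to an independent set of the side-information graph removes the side information and yields a rank bound (Bar-Yossef et al., 2011). In masked low-rank approximation, Musco et al. (2019, Section 1.3.1) cover unmasked entries by rectangles and multiply the rank by the number of rectangles. Our split is the two-rectangle case of that device. What we observe is that it loses nothing in the paired model, at any noise level, and that its equality case determines the encoder Gram.

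**Symmetry under a rank budget.** Chlon & Chlon (2026) obtain an exact price of symmetry when a rank budget cuts through an irreducible block. The gap studied here has a different cause: it disappears when local observations are removed.

## 3 EXACT RISK FROM THE DECODER–ENCODER PRODUCT

**Information interface.** Let $\pi$ be a fixed-point-free involution of $n$ vertices, with permutation matrix $J$. The source and noises are independent:

$$x\sim\mathcal N(0,I_n),\quad \zeta\sim\mathcal N(0,\sigma^2I_n),\quad \eta\sim\mathcal N(0,\nu I_r),\qquad 0\le\sigma^2<\infty,\quad \nu>0. \tag{1}$$

An encoder is a fixed $B\in\mathbb R^{r\times n}$ with $\|B\|^2\le P$, and its Gram is $G=B^\top B$. All matrix norms and inner products are Frobenius. Put $z=Bx+\eta$, $u=x+\zeta$, and $\beta=(1+\sigma^2)^{-1}\in(0,1]$.

We index receivers by their targets. The receiver estimating $x_w$ sees $z$ and $(u_i)_{i\in K_w}$, where $w\notin K_w$. Unless stated otherwise we use the *paired model*, $K_w=\{\pi(w)\}$. Write $D(B)$ for the least total mean squared error over all measurable decoders, and $D_{\rm free}=\inf_B D(B)$. We call $\gamma=n-D(B)$ the *gain*.

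**Posterior risk.** Let $B_i$ denote column $i$ of $B$. The Bayes estimates have the form

$$\widehat x_w=H_w^\top\Big(z-\beta\sum_{i\in K_w}u_iB_i\Big) \tag{2}$$

for some $H\in\mathbb R^{r\times n}$ with columns $H_w$. We never need to compute $H$. Define

$$M=H^\top B,\qquad S(M)=\sum_w\sum_{i\in K_w}M_{wi}^2 .$$

Then $\operatorname{rank}M\le r$, and the orthogonality principle gives

$$\gamma=\operatorname{tr}M=\|M\|^2-\beta S(M)+\nu\|H\|^2. \tag{3}$$

Using the best multiple of $B$ in place of $H$ shows that, whenever $\|B\|^2=P>0$,

$$\gamma\ \ge\ \frac{P^2}{\|G\|^2-\beta S(G)+\nu P}. \tag{4}$$

Appendix A.1 verifies these formulas. All converses below come from (3), and all attainment claims from (4).

**Lemma 1** (Trace–rank inequality and equality case). *Let $X$ be a real square matrix with $\operatorname{rank}X\le k$ and $\operatorname{tr}X=\gamma>0$. Then $\|X\|^2\ge\gamma^2/k$. Equality holds exactly when $X$ is $\gamma/k$ times an orthogonal projector of rank $k$.*

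This is Cauchy–Schwarz between $X$ and the projector onto its range.

**Theorem 2** (Unrestricted value and all optimal Grams; Anonymous, 2026). *For $P>0$ and $1\le r\le n/2$,*

$$D_{\rm free}=n-\frac{rP}{(1-\beta/2)P+r\nu}. \tag{5}$$

*An encoder is optimal if and only if, for some ordering of the pairs,*

$$G=\frac{P}{2r}\bigoplus_{j=1}^r\begin{pmatrix}1&\epsilon_j\\ \epsilon_j&1\end{pmatrix}\oplus0,\qquad \epsilon_j\in\{-1,1\}. \tag{6}$$

*In particular, an optimal encoder has energy $P$, rank $r$, and $r$ squared singular values equal to $P/r$.*

To see where the value comes from, split the vertices into two halves with one member of each pair in each half. Deleting the entries of $M$ that join different halves removes every entry counted by $S(M)$. What remains has trace $\gamma$ and rank at most $2r$. Lemma 1 and $\gamma=\langle H,B\rangle$ therefore bound the three terms of

$$\gamma=(1-\beta)\underbrace{\|M\|^2}_{\ge\,\gamma^2/r}+\beta\underbrace{\big(\|M\|^2-S(M)\big)}_{\ge\,\gamma^2/(2r)}+\nu\underbrace{\|H\|^2}_{\ge\,\gamma^2/P}. \tag{7}$$

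Dividing by $\gamma^2$ gives the converse in (5). An optimal encoder must give equality for every split, which forces the pair blocks in (6). Appendix A.3 contains the complete proof.

**The symmetry classes.** Consider the cycle $C_n$ with $4\mid n$ and $\pi(v)=v+n/2$, or the cube $\{0,1\}^\ell$ with $\ell\ge2$ and $\pi(v)=v\oplus\mathbf 1$. Let $T_g$ be the permutation matrices of the rotations or XOR translations, respectively. Call a matrix *invariant* if it commutes with every $T_g$. Let $D_{\rm inv}$ be the infimum of $D(B)$ over encoders with invariant Gram.

Our converse uses only the weaker condition that every $T_g$ preserves $\ker B$. This holds when $G$ is invariant, since $\ker B=\ker G$. It also holds when $BT_g=R_gB$ for any latent action $R_g$, orthogonal or not.

**Theorem 3** (Invariant value and all optimal Grams). *On these graphs, for $P>0$ and $1\le r\le n/2$,*

$$D_{\rm inv}=n-\frac{rP}{(1-\beta r/n)P+r\nu}. \tag{8}$$

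*This exceeds $D_{\rm free}$ exactly when $r<n/2$. The optimal Grams are the matrices $(P/r)\Pi$, where $\Pi$ is an invariant orthogonal projector of rank $r$ with $\Pi J=\pm\Pi$. The value and the optimal Grams are the same in the larger class of encoders with invariant kernel.*

Only the classification in the larger class is new. The proof replaces the split by the estimate $S(M)\le(r/n)\|M\|^2$. Summing that estimate over several observed coordinates recovers the source paper's Theorem 4.

**Theorem 4** (Positive-depth separation; Anonymous, 2026). *Let a permutation group act transitively on the vertices. Suppose $P>0$, $1\le r\le n/2$, and that $|K_w|=b$, $\pi(w)\in K_w$, and $w\notin K_w$ for all $w$. If the denominator below is positive, every encoder with invariant kernel satisfies*

$$D(B)\ge\max\Big\{0,\ n-\frac{rP}{(1-\beta br/n)P+r\nu}\Big\}. \tag{9}$$

*If $br/n<1/2$, the pair code (6) has strictly smaller risk than all such encoders.*

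## 4 DISCUSSION AND LIMITATIONS

The two optima are easiest to compare through their reciprocal gains:

$$\frac1{\gamma_{\rm free}}=\frac1r+\frac\nu P-\frac{\beta}{2r},\qquad \frac1{\gamma_{\rm inv}}=\frac1r+\frac\nu P-\frac\beta n .$$

The first two terms are the costs of limited width and energy. The last is the saving from local cancellation. A pair code places half of $\|M\|^2$ on entries that receivers can cancel, whereas an equivariant code places at most a fraction $r/n$ there.

Like the original theorems, these results concern fixed linear encoders with white Gaussian sources and noise. We do not determine the optimum for $n/2<r<n$ with noisy local observations. We bypass the source paper's paired-entry inequality and do not reprove it. That inequality also bounds the gain for each prescribed encoder spectrum, which the theorems do not require.

## AI USE STATEMENT

This note was written by Claude, an AI system. It has not been refereed or formally verified.

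## REPRODUCIBILITY STATEMENT

Appendix A proves every stated result from elementary linear algebra and standard facts about Gaussian vectors. No step relies on a result of the source paper or on numerical computation.

## REFERENCES

Noga Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

Anonymous. The cost of equivariance in noisy linear representations. Under review at ICLR 2027, 2026.

Ziv Bar-Yossef, Yitzhak Birk, T. S. Jayram, and Tomer Kol. Index coding with side information. *IEEE Transactions on Information Theory*, 57(3):1479–1494, 2011.

Maggie Chlon and Leon Chlon. Symmetry breaking is the price of finite capacity, 2026. arXiv:2610.36138.

Sachin Katti, Shyamnath Gollakota, and Dina Katabi. Embracing wireless interference: Analog network coding. In *Proceedings of ACM SIGCOMM*, pp. 397–408, 2007.

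Cameron Musco, Christopher Musco, and David P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation, 2019. arXiv:1904.09841.

Ioannis D. Schizas, Georgios B. Giannakis, and Zhi-Quan Luo. Distributed estimation using reduced-dimensionality sensor observations. *IEEE Transactions on Signal Processing*, 55(8):4284–4299, 2007.

Shuo Tan and Syed A. Jafar. Wireless linear computation broadcast, 2026. arXiv:2608.05692.

## A COMPLETE PROOFS AND BOUNDARY CASES

### A.1 The risk identity among all measurable decoders

The residual $x_i-\beta u_i$ has variance $1-\beta$. It is uncorrelated with $u_i$, hence independent of it. Put

$$z^{(w)}=z-\beta\sum_{i\in K_w}u_iB_i=\sum_{i\notin K_w}x_iB_i+\sum_{i\in K_w}(x_i-\beta u_i)B_i+\eta .$$

Since $w\notin K_w$, the pair $(x_w,z^{(w)})$ is independent of $(u_i)_{i\in K_w}$. The optimal measurable estimate of $x_w$ is its conditional mean, which is therefore $\mathbb E[x_w\mid z^{(w)}]$. By joint Gaussianity this is linear in $z^{(w)}$, so it has the form (2).

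The summands in the last expression for $z^{(w)}$ are independent. For any $H$, the estimates (2) thus satisfy

$$\sum_w\mathbb E[\widehat x_wx_w]=\operatorname{tr}M,\qquad \sum_w\mathbb E[\widehat x_w^2]=\|M\|^2-\beta S(M)+\nu\|H\|^2=:V,$$

and their total risk is $n-2\operatorname{tr}M+V$. A conditional mean is orthogonal to its error, so the Bayes choice of $H$ has $V=\operatorname{tr}M$. This proves (3).

If $\|B\|^2=P$, the choice $H=tB$ has $M=tG$ and risk $n-2tP+t^2(\|G\|^2-\beta S(G)+\nu P)$. Minimizing over $t$ proves (4). □

From now on $H$ is the Bayes choice. In proving converses we assume $\gamma>0$, since otherwise there is nothing to prove. Cauchy–Schwarz applied to $\gamma=\langle H,B\rangle$ gives

$$\|H\|^2\ge\gamma^2/P. \tag{10}$$

Equality forces $\|B\|^2=P$ and $H=(\gamma/P)B$, and hence $M=(\gamma/P)G$.

### A.2 Proof of Lemma 1

Let $\Pi$ be the orthogonal projector onto the range of $X$. Then $\gamma=\operatorname{tr}(\Pi X)=\langle\Pi,X\rangle$ and $\|\Pi\|^2=\operatorname{rank}X\le k$, so $\gamma^2\le k\|X\|^2$. Equality holds exactly when $\Pi$ has rank $k$ and $X$ is a multiple of $\Pi$. The trace determines the multiple. □

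### A.3 Proof of Theorem 2

**Converse.** A *split* is a partition $L\sqcup R$ of the vertices that separates every vertex from its partner. Given a split, let $M'=M_{LL}\oplus M_{RR}$. Each block is a submatrix of $M$, so $\operatorname{rank}M'\le2r$. The diagonal is unchanged, so $\operatorname{tr}M'=\gamma$. Every entry $M_{w,\pi(w)}$ has been deleted. With Lemma 1, this gives

$$\|M\|^2-S(M)\ \ge\ \|M'\|^2\ \ge\ \frac{\gamma^2}{2r}. \tag{11}$$

Lemma 1 also gives $\|M\|^2\ge\gamma^2/r$. Together with (10), these are the three bounds in (7). Hence

$$\frac1\gamma\ \ge\ \frac{1-\beta}{r}+\frac{\beta}{2r}+\frac{\nu}{P}=\frac{(1-\beta/2)P+r\nu}{rP}.$$

**Attainment.** Each matrix (6) is the Gram of an encoder with one row per selected pair. It has trace $P$, $\|G\|^2=P^2/r$, and $S(G)=P^2/(2r)$. By (4), every encoder with this Gram meets the converse. This proves (5).

**Every optimizer.** Let $B$ be optimal. Since $\nu>0$ and $\beta>0$, equality holds in (10), and in both steps of (11) for every split.

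1. Equality in (10) gives $M=(\gamma/P)G$.
2. Equality in the first step of (11) gives $M_{wi}=0$ whenever the split separates $w$ from $i$ and $i\ne\pi(w)$. Any two vertices in different pairs are separated by some split. So $G$ is block diagonal on the pairs, and $M'$ is the diagonal part of $M$.
3. Equality in the second step makes $M'$ equal to $\gamma/(2r)$ times a diagonal projector of rank $2r$. So $G$ has exactly $2r$ nonzero diagonal entries, each equal to $P/(2r)$.

These $2r$ entries occupy at least $r$ blocks, while $\operatorname{rank}G\le r$. There are therefore exactly $r$ nonzero blocks, each of rank one and with both diagonal entries $P/(2r)$. Such a symmetric block has off-diagonal entry $\pm P/(2r)$, which is (6). Its nonzero eigenvalue is $P/r$, which gives the last assertion. □

### A.4 Proof of Theorem 3

**Converse.** Suppose $\ker B$ is invariant, and let $\Pi$ be the orthogonal projector onto the row space $(\ker B)^\perp$. The $T_g$ are orthogonal, so $\Pi$ is invariant. By transitivity its diagonal is constant:

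$$\|\Pi e_i\|^2=\Pi_{ii}=\operatorname{rank}(B)/n\le r/n .$$

Row $w$ of $M$ is the vector $m_w=B^\top H_w$, which lies in the row space. Hence

$$M_{wi}^2=\langle m_w,\Pi e_i\rangle^2\le(r/n)\|m_w\|^2. \tag{12}$$

Summing with $i=\pi(w)$ gives $S(M)\le(r/n)\|M\|^2$. By (3), Lemma 1, and (10),

$$\gamma\ \ge\ \Big(1-\frac{\beta r}{n}\Big)\|M\|^2+\nu\|H\|^2\ \ge\ \gamma^2\Big(\frac{1-\beta r/n}{r}+\frac\nu P\Big). \tag{13}$$

This is the lower bound on risk in (8).

**Attainment.** Let $\Pi$ be as in the theorem and $G=(P/r)\Pi$. Then $\operatorname{tr}G=P$ and $\|G\|^2=P^2/r$. Also $G_{w,\pi(w)}=\pm G_{ww}=\pm P/n$, so $S(G)=P^2/n$. By (4), every encoder with this Gram meets the converse.

Such projectors exist, by the source paper's construction. On the cube, take the span of any $r$ of the $n/2$ characters $v\mapsto(-1)^{a\cdot v}$ with $|a|$ even. On the cycle, the fixed space of $J$ is the orthogonal sum of two invariant lines, spanned by $1$ and $(-1)^v$, and the $n/4-1$ invariant sine–cosine planes of frequencies $2,4,\dots,n/2-2$. For $r<n/2$, take $\lfloor r/2\rfloor$ planes, and add one line if $r$ is odd. For $r=n/2$, take the whole fixed space.

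These encoders carry an orthogonal latent action. Indeed, $U=\sqrt{r/P}\,B$ satisfies $UU^\top=I_r$ and $U^\top U=\Pi$, so $R_g=UT_gU^\top$ is an orthogonal representation with $R_gB=BT_g$.

**Every optimizer.** Let $B$ have invariant kernel and attain (8). Since $\beta$, $\nu$, and $1-\beta r/n$ are positive, all three estimates used in (13) are equalities. By (10) and Lemma 1, $M=(\gamma/P)G$ is $\gamma/r$ times an orthogonal projector of rank $r$. The range of $G$ is the row space of $B$, so $G=(P/r)\Pi$.

The remaining equality reads $S(\Pi)=r^2/n$. The matrix $\Pi J$ is invariant, so its diagonal entries $\Pi_{w,\pi(w)}$ share one value. That value must be $\epsilon r/n$ with $\epsilon=\pm1$. Therefore

$$\|\Pi J-\epsilon\Pi\|^2=2r-2\epsilon\operatorname{tr}(\Pi J)=0 .$$

Finally, since $\beta>0$, comparing (5) with (8) shows that the gap is strict exactly when $r/n<1/2$. □

### A.5 Proof of Theorem 4

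Inequality (12) used only transitivity and invariance of the kernel. Summing it over $w$ and $i\in K_w$ gives $S(M)\le(br/n)\|M\|^2$. With $c=1-\beta br/n$, we obtain

$$\|M\|^2-\beta S(M)\ge c\gamma^2/r .$$

For $c\ge0$ this follows from Lemma 1. For $c<0$ it holds because the left side is nonnegative. Now (3) and (10) give $1/\gamma\ge(cP+r\nu)/(rP)$, which proves (9).

If $br/n<1/2$, then $c>1-\beta/2$, so the bound (9) exceeds (5). The pair code still achieves (5) by ignoring the additional observations. □

The source paper states its hypothesis as $1-\beta bT_0/n>0$ with $T_0=rP/(P+r\nu)$. Multiplying by $P+r\nu$ shows that this is our condition $cP+r\nu>0$.

### A.6 Boundary regimes

The two boundary values recorded in the source paper follow in the same way. Assume $P>0$ and $1\le r\le n$.

**No local observation.** Here $K_w=\varnothing$ and $S=0$. Lemma 1 and (10) give $1/\gamma\ge1/r+\nu/P$. Equality forces $G$ to be $P/r$ times an orthogonal projector of rank $r$, and (4) shows that every such Gram attains it.

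**Exact local observation.** Let $\beta=1$ and $s=\min(r,n/2)$. The matrix $M'$ has rank at most $\min(2r,n)=2s$, so $1/\gamma\ge1/(2s)+\nu/P$. Coding $s$ pairs attains this bound. Thus $D_{\rm free}=n-2sP/(P+2s\nu)$.

### A.7 An extension to larger groups

**Proposition 5** (Groups of size $k$). *Partition the vertices into groups of size $k\ge2$, and let $K_w$ consist of the other members of $w$'s group. For $P>0$ and $1\le r\le n/k$,*

$$D_{\rm free}=n-\frac{rP}{(1-\beta+\beta/k)P+r\nu}.$$

*The optimal Grams are exactly those with a block $\frac{P}{kr}\epsilon_j\epsilon_j^\top$, $\epsilon_j\in\{-1,1\}^k$, on each of $r$ selected groups, and zeros elsewhere.*

*Proof.* Split the vertices into $k$ parts, each containing one member of every group. Let $M'$ retain the $k$ corresponding diagonal blocks of $M$. Then (11) holds with $kr$ in place of $2r$, giving $1/\gamma\ge(1-\beta)/r+\beta/(kr)+\nu/P$. The stated Grams have trace $P$, $\|G\|^2=P^2/r$, and $S(G)=(1-1/k)P^2/r$, so they attain this bound by (4).

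Any two vertices in different groups are separated by some split. Steps 1–3 of Appendix A.3 therefore show that an optimal $G$ is block diagonal on the groups, with exactly $kr$ nonzero diagonal entries, each $P/(kr)$. Since $\operatorname{rank}G\le r$, these entries fill exactly $r$ blocks, each of rank one. □

## B PRECISE COMPARISON WITH THE EARLIER PROOF

The table lists the steps needed for Theorem 2. Equation numbers in the middle column refer to Anonymous (2026).

| Step | Source paper | This note |
|---|---|---|
| Risk formula | Two Gaussian conditionings give a rational expression in $Q=G(G+\nu I)^{-1}$, (17)–(18) | Orthogonality gives the quadratic identity (3) |
| Within a pair | Eigenvalue parametrization and two rational remainder identities, (19)–(20) | Not needed |
| Between pairs | Schur complements and monotonicity of the matrix inverse, (21) | Deletion of the entries crossing a split, (11) |
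| Rank and energy budgets | Jensen's inequality over the spectrum, applied to (22) | Cauchy–Schwarz, three times |
| Optimal Grams | Equality in three remainders and in Jensen's inequality, then inversion of $G\mapsto Q$ | Equality in (10)–(11), then a count of diagonal entries |
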